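# A Short Primal Proof of the Cutting Plane Bound for Structured Output SVMs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many prediction problems ask for a sequence, a tree or a node of a taxonomy. A Support Vector Machine for such a problem has one margin constraint for each training example and each competing output, usually far too many to list. Cutting plane methods (Kelley, 1960) generate constraints only when they are found to be violated. The main theorem of Altun, Hofmann and Tsochantaridis (2007, Theorem 6; see also Tsochantaridis et al., 2005) bounds the number of generated constraints independently of the size of the output space.

The original proof lower bounds the progress of the dual objective. It uses a line search lemma, three separate constructions of an ascent direction, and estimates of the slope and curvature along each. Later analyses of related algorithms also use dual line search (Joachims et al., 2009; Teo et al., 2010). The simplest that we know is the Frank-Wolfe analysis of Lacoste-Julien et al. (2013). Its block step can be adapted to the present algorithm with linear slacks, but it still needs a feasible direction, a curvature bound and a clipped step size.

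In this paper, we prove the theorem with its original constants and without any of these ingredients. When a violated constraint is added, either the weight vector moves or a slack grows. One telescoping inequality bounds the total of both effects, for linear and quadratic slacks and for both variants of the algorithm. Duality is needed only to restate the algorithm in the primal.

One case of the theorem needs a clarification. For quadratic slacks with subspace ascent, the original proof uses the slack returned by the solver, whereas the pseudo-code recomputes it. We prove the stated bound under the first reading. Under the second, we show that it is false and prove it with a factor 4 in one term.

The ideas we combine are known. The telescoping inequality is a form of the be-the-leader lemma (Kalai and Vempala, 2005), close to the version with implicit updates of McMahan (2010). The primal form of dual block ascent appears in Defazio et al. (2014), and tangent lower models in Mairal (2015). Charging progress to the movement of the optimum is familiar from bundle methods (Kiwiel, 2000) and coresets (Bădoiu and Clarkson, 2003); Har-Peled et al. (2007) apply coresets to structured outputs. Treating quadratic slacks as extra coordinates is also standard (Freund and Schapire, 1999). Our contribution is the resulting proof and the counterexample.

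## 2 A Maximum Margin Formulation

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a sample, $\Psi$ a joint feature map into a Hilbert space, and $\triangle\ge0$ a cost function with $\triangle(y,y)=0$. Fix $C>0$ and write

$$
\delta\Psi_j(y)=\Psi(x_j,y_j)-\Psi(x_j,y),\qquad
\bar R=\max_{j,y}\|\delta\Psi_j(y)\|,\qquad
\bar\triangle=\max_{j,y}\triangle(y_j,y),\qquad c=\frac Cn .
$$

For $p\in\{1,2\}$, the scaled margin violation of a weight vector $v$ is

$$
H_{jy}(v)=\triangle(y_j,y)^{1/p}\bigl(1-\langle v,\delta\Psi_j(y)\rangle\bigr),
$$

and the learning problem is

$$
\mathrm{SVM}_p^{\triangle s}:\qquad
\min_{v,\;\zeta\ge0}\ \frac12\|v\|^2+\frac cp\sum_{j=1}^n\zeta_j^p
\quad\text{s.t.}\quad \zeta_j\ge H_{jy}(v)\quad\forall j,y .
$$

If example $j$ keeps only the constraints in a working set $S_j$, its smallest feasible slack is

$$
\xi_j(v)=\max\bigl(\{0\}\cup\{H_{jy}(v):y\in S_j\}\bigr).
$$

The analysis uses only the following immediate properties, where $L=\bar\triangle^{1/p}\bar R$:

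$$
H_{jy}\text{ and }\xi_j\text{ are convex and }L\text{-Lipschitz},\qquad \xi_j(0)^p\le\bar\triangle. \tag{1}
$$

## 3 Cutting Plane Algorithm

Algorithm 1.1 of Altun et al. (2007) takes a precision $\epsilon>0$, starts from $w=0$ and empty working sets, and cycles through the examples. At example $i$ it finds an output $\hat y$ maximizing $H_{iy}(w)$. If

$$
H_{i\hat y}(w)>\xi_i(w)+\epsilon, \tag{2}
$$

it adds $\hat y$ to $S_i$ and re-optimizes. We call this a *step*, and mark quantities after the step with a prime. The algorithm stops after a pass that changes no working set. By (2), $w$ and the slacks $\xi_j(w)$ then satisfy all constraints to within $\epsilon$.

### 3.1 Optimizing the relaxed problem

The algorithm keeps multipliers $\alpha_{jy}\ge0$ and sets $w=\sum_jw_j$, where $w_j=\sum_{y\in S_j}\alpha_{jy}\,\delta\Psi_j(y)$. Variant (a), full optimization, maximizes the dual over all working sets. Variant (b), subspace ascent, maximizes it over $S_i$ alone. In primal form, the two updates are

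$$
w'=\operatorname*{argmin}_v\ \frac12\|v\|^2+\frac cp\sum_j\xi_j'(v)^p, \tag{3a}
$$

$$
w'=\operatorname*{argmin}_v\ \frac12\|v-u\|^2+\frac cp\,\xi_i'(v)^p,\qquad u=w-w_i,\quad w_i'=w'-u. \tag{3b}
$$

To check this translation, recall that the solution of a convex quadratic program minimizes its Lagrangian at any optimal multipliers (Boyd and Vandenberghe, 2004, §§5.2.3, 5.5.5). This gives (3a). With the other examples frozen, the dual objective is, up to a constant,

$$
\sum_{y}\alpha_{iy}-\frac12\Bigl\|u+\sum_y\alpha_{iy}\,\delta\Psi_i(y)\Bigr\|^2
+\inf_{\zeta\ge0}\Bigl(\frac cp\zeta^p-\zeta\sum_y\frac{\alpha_{iy}}{\triangle(y_i,y)^{1/p}}\Bigr). \tag{4}
$$

Up to a constant, this is also the dual of (3b), whose Lagrangian is minimized at $v=u+\sum_y\alpha_{iy}\,\delta\Psi_i(y)$.

Let $s_j$ be the slack of example $j$ in the last program that contained it, with $s_j=0$ initially. Thus $s_i'=\xi_i'(w')$. For $p=2$, the original proof reads the test as

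$$
H_{i\hat y}(w)>s_i+\epsilon. \tag{5}
$$

In variant (a), $s_j=\xi_j(w)$ at all times, so (2) and (5) are the same test. In variant (b) they can differ, and we treat both.

### 3.2 Analysis

We first bound the total progress of updates of the form (3). We use the first-order optimality condition: if $G$ is convex and $z$ minimizes $\frac12\|v-u\|^2+G(v)$, then

$$
G(v)\ge G(z)-\langle z-u,\,v-z\rangle\qquad\text{for all }v. \tag{6}
$$

**Proposition 1** *Let $f_1,\dots,f_n$ be convex functions from a Hilbert space to $[0,\infty]$, and let $z,z_1,\dots,z_n$ be vectors. All of these are initially zero. Each step replaces one $f_i$ by a convex $f_i'\ge f_i$ and updates $z$ by one of the following rules, the same throughout:*

- *(a) $z'$ minimizes $\frac12\|v\|^2+\sum_jf_j'(v)$;*
- *(b) $z'$ minimizes $\frac12\|v-u\|^2+f_i'(v)$, where $u=z-z_i$, and $z_i'=z'-u$.*

*Assume that these minima are finite. Then, after any number of steps, the current functions $f_j$ satisfy*

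$$
\sum_{\text{steps}}\Bigl(\frac12\|z'-z\|^2+f_i'(z')-f_i(z')\Bigr)\ \le\ \frac12\|v\|^2+\sum_jf_j(v)\qquad\text{for all }v. \tag{7}
$$

**Proof** We maintain convex functions $g_j\le f_j$, initially zero, such that $z$ minimizes $Q(v)=\frac12\|v\|^2+\sum_jg_j(v)$. A step changes only $g_i$. Under (a), take $g_i'=f_i'$. Under (b), take the tangent $g_i'(v)=f_i'(z')-\langle z_i',v-z'\rangle$. It lies below $f_i'$ by (6), and $\nabla Q'(z')=z'-\sum_jz_j'=0$.

In both cases $g_i'(z')=f_i'(z')$. Also, (6) with $u=0$ gives $Q(z')\ge Q(z)+\frac12\|z'-z\|^2$. Hence

$$
Q'(z')=Q(z')+f_i'(z')-g_i(z')\ \ge\ Q(z)+\frac12\|z'-z\|^2+f_i'(z')-f_i(z').
$$

Sum over the steps. The minimum of $Q$ starts at $0$ and, since $g_j\le f_j$, ends at most at the right side of (7). ■

**Theorem 2** *In either variant, the number $N$ of steps, and hence the number of added constraints, is at most*

$$
\max\left\{\frac{2n\bar\triangle}{\epsilon},\ \frac{8C\bar\triangle^3\bar R^2}{\epsilon^2}\right\}
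\qquad\text{and}\qquad
\frac{C\bar\triangle^2\bar R^2+n\bar\triangle}{\epsilon^2} \tag{8}
$$

*for $\mathrm{SVM}_1^{\triangle s}$ with test (2) and $\mathrm{SVM}_2^{\triangle s}$ with test (5), respectively.*

**Proof** Consider any $N$ initial steps, and write $d=\|w'-w\|$ for each of them.

*Linear slacks.* Let $r=\xi_i'(w')-\xi_i(w')\ge0$. Proposition 1 with $z=w$, $z_j=w_j$, $f_j=c\,\xi_j$ and $v=0$ gives $\sum(\frac12d^2+cr)\le C\bar\triangle$. The function $\xi_i'-\xi_i$ is $2L$-Lipschitz and exceeds $\epsilon$ at $w$, so

$$
\epsilon<2Ld+r. \tag{9}
$$

Multiplying by $2\epsilon$ and using $4Ld\epsilon\le4L^2d^2+\epsilon^2$, we get

$$
\epsilon^2<4L^2d^2+2\epsilon r\le\max\{8L^2,\,2\epsilon/c\}\,\bigl(\tfrac12d^2+cr\bigr).
$$

Summing gives $N\epsilon^2\le\max\{8L^2,2\epsilon/c\}\,C\bar\triangle$. Since $L=\bar\triangle\bar R$, this is the first bound.

*Quadratic slacks.* Give pairs $(v,\zeta)$, with $\zeta\in\mathbb R^n$, the squared norm $\|v\|^2+c\|\zeta\|^2$. Let $f_j(v,\zeta)$ be $0$ if $\zeta_j\ge H_{jy}(v)$ for all $y\in S_j$, and $\infty$ otherwise. For fixed $v$, the feasible $\zeta_j$ nearest to zero is $\xi_j(v)$. The updates (3) are therefore those of Proposition 1 with $z=(w,s)$ and $z_j=(w_j,s_je_j)$, where $e_j$ is the $j$-th unit vector.

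Now let $r=s_i'-s_i$. Every $f_j$ vanishes at the point with $v=0$ and all $\zeta_j=\bar\triangle^{1/2}$, so (7) gives $\sum(d^2+cr^2)\le C\bar\triangle$. Since $s_i'\ge H_{i\hat y}(w')\ge H_{i\hat y}(w)-Ld$, test (5) yields $\epsilon<Ld+r$. By the Cauchy-Schwarz inequality,

$$
\epsilon^2<(L^2+1/c)(d^2+cr^2).
$$

Summing gives $N\epsilon^2\le(L^2+1/c)\,C\bar\triangle$. Since $L^2=\bar\triangle\bar R^2$, this is the second bound. ■

### 3.3 Subspace ascent with recomputed slacks

It remains to consider $\mathrm{SVM}_2^{\triangle s}$ in variant (b) with test (2), as in the original pseudo-code. Steps on other examples change $\xi_i(w)$ but not $s_i$, so the identification made in the original proof fails. The same method still applies.

**Proposition 3** *For $\mathrm{SVM}_2^{\triangle s}$, variant (b) with test (2) adds at most $(4C\bar\triangle^2\bar R^2+n\bar\triangle)/\epsilon^2$ constraints.*

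**Proof** Let $r=\xi_i'(w')-\xi_i(w')\ge0$, so that $\xi_i'(w')^2-\xi_i(w')^2\ge r^2$. Proposition 1 with $f_j=\frac c2\xi_j^2$ and $v=0$ gives $\sum(d^2+cr^2)\le C\bar\triangle$. Inequality (9) holds as before and implies $\epsilon^2<(4L^2+1/c)(d^2+cr^2)$. Sum over the steps. ■

Some change of constant is unavoidable, although we do not claim that 4 is optimal. The appendix gives the following example.

**Proposition 4** *There is an instance of $\mathrm{SVM}_2^{\triangle s}$, with three examples and three outputs, on which variant (b) with test (2) exceeds the second bound in (8).*

## 4 Alternative margin formulations

Section 3.2 uses the constraints only through (1). It therefore also covers margin re-scaling (Taskar et al., 2003), where $H_{jy}(v)=\triangle(y_j,y)^{1/p}-\langle v,\delta\Psi_j(y)\rangle$ and $L=\bar R$. The bounds (8) become

$$
\max\left\{\frac{2n\bar\triangle}{\epsilon},\ \frac{8C\bar\triangle\bar R^2}{\epsilon^2}\right\}
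\qquad\text{and}\qquad
\frac{C\bar\triangle\bar R^2+n\bar\triangle}{\epsilon^2},
$$

as in Tsochantaridis et al. (2005). In either formulation, the examples may be visited in any order, and $\hat y$ may be any output that passes the test.

## 5 Conclusions

The cutting plane bound follows from one telescoping inequality and the Lipschitz continuity of the constraints. The argument gives the original constants for both slack penalties and both optimization variants, with no ascent direction, step size or kernel matrix estimate. For subspace ascent with quadratic slacks, the original constant holds with the solver's slack and must be enlarged if the slack is recomputed.

## A Proof of Proposition 4

Take $n=3$, outputs $\{0,1,2\}$, correct outputs $y_i=0$ and the 0-1 cost. For small $\theta>0$, define features in $\mathbb R^3$ by

$$
\delta\Psi_i(1)=e_i,\qquad \delta\Psi_i(2)=-e_i+\theta t_i,\qquad
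t_1=3e_2-4e_3,\quad t_2=5e_3,\quad t_3=0.
$$

Let $c=1-\theta/2$ and $\epsilon=1-\theta^2$. Then $\bar\triangle=1$ and $\bar R^2=1+25\theta^2$, so the second bound in (8) is

$$
3(c\bar R^2+1)/\epsilon^2=6-\tfrac32\theta+O(\theta^2)<6 .
$$

We show that six constraints are added.

*First pass.* When example $i$ is reached, $w$ lies in the span of the $e_j$ with $j<i$. Hence $H_{i1}(w)=H_{i2}(w)=1>\epsilon$. Break the tie in favor of output 1. Then (3b) gives $w_i=\mu e_i$, where

$$
\mu=\frac c{1+c}=\frac12-\frac\theta8+O(\theta^2).
$$

*Second pass.* Suppose that example $i$ is reached with $w=O(1)$ and $\langle w,e_i\rangle=\mu+O(\theta)$. Then $\xi_i(w)=H_{i1}(w)>0$, and output 2 is added if

$$
E_i:=H_{i2}(w)-H_{i1}(w)=2\langle w,e_i\rangle-\theta\langle w,t_i\rangle>\epsilon.
$$

In that case, with $u=w-\mu e_i$, the stationarity equations of (4) are

$$
\begin{pmatrix}\frac1c+1&\frac1c-1\\[2pt] \frac1c-1&\frac1c+1+\theta^2\|t_i\|^2\end{pmatrix}
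\begin{pmatrix}\alpha_{i1}\\ \alpha_{i2}\end{pmatrix}
=\begin{pmatrix}1-\langle u,e_i\rangle\\ 1+\langle u,e_i\rangle-\theta\langle u,t_i\rangle\end{pmatrix}.
$$

The matrix is $2I+O(\theta)$ and both entries on the right are $1+O(\theta)$. Both multipliers are therefore $\frac12+O(\theta)$. They are positive, so they maximize the concave objective (4). The step thus makes coordinate $i$ of $w$ equal to $O(\theta)$, and changes the other coordinates by $\frac\theta2t_i+O(\theta^2)$.

Starting from $w=(\mu,\mu,\mu)$, we obtain the following values in turn, up to $O(\theta^2)$.

| $i$ | $w$ on reaching example $i$ | $E_i$ |
|---|---|---|
| 1 | $(\mu,\ \mu,\ \mu)$ | $2\mu+\frac12\theta=1+\frac14\theta$ |
| 2 | $(O(\theta),\ \mu+\frac32\theta,\ \mu-2\theta)$ | $2\mu+3\theta-\frac52\theta=1+\frac14\theta$ |
| 3 | $(O(\theta),\ O(\theta),\ \mu+\frac12\theta)$ | $2\mu+\theta=1+\frac34\theta$ |

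Each row satisfies the supposition above and has $E_i>1>\epsilon$ for small $\theta$. The second pass therefore adds three more constraints.

The tie in the first pass is inessential. Setting $\triangle(0,2)=1-\theta^2$ forces the same choices and changes only the $O(\theta^2)$ terms. ■
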